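\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\gl}{\gamma_{\mathrm{lin}}}
\newcommand{\gn}{\gamma_{\mathrm{nl}}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}

\title{The Price of Linear Gain Scheduling: From Lossless Stabilizability Tests to a Three-Halves Law for the $\ell_2$-Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Controllers for linear parameter-varying (LPV) systems are almost always chosen to be linear in the state. We determine the cost of this choice for discrete-time polytopic systems with measured state and a measured, arbitrarily varying parameter. For stabilization there is no cost: a gain-free linear matrix inequality test with memory $q$ attains the best decay rate of all nonlinear causal controllers within a factor $n^{1/(2q+2)}$, where $n$ is the order. For disturbance attenuation the cost is unbounded. Let the disturbance act on all states and let the performance output consist of state and input. If some causal controller achieves $\ell_2$-gain $\gamma$, then a linear one achieves $2.31\sqrt{n}\,\gamma^{3/2}$. For $6\leqslant n\leqslant\gamma$, this is optimal in the worst case up to an absolute constant, even among dynamic linear controllers that use the entire parameter history. The exponent $3/2$ is already optimal for fourth-order systems with one input and one scalar parameter. At a larger order, the gap survives any fixed parameter preview and any fixed positive bound on the rate of variation.
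\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{yapunov-based} design for linear time-invariant (LTI) systems is exact in two respects: quadratic certificates suffice, and so do linear controllers. The system $x_{k+1}=Ax_k+Bu_k$ can be stabilized, by feedback of any kind, precisely when the linear matrix inequality (LMI)
\begin{equation}
\bar S-A\bar SA^\top+BB^\top\succ0
\label{eq:lti}
\end{equation}
has a solution $\bar S\succ0$. Likewise, nonlinear controllers cannot improve on the optimal $\ell_2$-gain of linear ones~\cite{KP86,BB95}. When an LTI synthesis condition is infeasible, the designer therefore learns something about the plant and not just about the method.

For linear parameter-varying (LPV) systems, much work has gone into recovering the first kind of exactness. The early gain-scheduling methods~\cite{Pac94,AGB95} were followed by poly-quadratic Lyapunov functions~\cite{DB01} and by path-dependent ones~\cite{Lee06,LD06,ELD14}. For switched systems, the latter give exact LMI hierarchies for linear controllers with finite parameter memory and preview. Meijer, Dolk and Heemels~\cite{MDH23} extended the gain-free test~\eqref{eq:lti} to poly-quadratic stabilizability, allowing the gain to depend on the whole parameter sequence. They point out that restricting the feedback to be linear in the state may itself be conservative. This note is about that second kind of exactness.

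Nonlinear feedback is known to help when the parameter is not measured~\cite{Pet85,BM99}, and for peak-to-peak criteria~\cite{Sto95}. With a measured parameter, the evidence has favored linearity. Blanchini and Miani~\cite{BM03} stabilize with linear dynamic controllers. Alves Lima, Della Rossa and Girard~\cite{ADG25} prove that every feedback-stabilizable switched system admits a stabilizing linear gain with memory. We are not aware of a result that compares linear and nonlinear gain scheduling for the $\ell_2$-gain, although this is the standard objective of LPV synthesis.

We make three contributions. Firstly, we give a gain-free extension of~\eqref{eq:lti} that is asymptotically exact against all causal controllers and has an a-priori error bound (Theorem~\ref{thm:rate}). Secondly, and mainly, we show that linearity is not lossless for the $\ell_2$-gain, and we find the order of the worst-case loss. Consider plants of order $n$, with a disturbance on every state and unit weights on state and input, for which gain $\gamma$ is achievable. For $6\leqslant n\leqslant\gamma$, the best linear gain is $\Theta(\sqrt n\,\gamma^{3/2})$ in the worst case (Theorems~\ref{thm:upper} and~\ref{thm:lower}, Corollary~\ref{cor:law}). The extremal plants are quadratically stable, and the nonlinear feedback is static and does not even read the parameter. Since the lower bound applies to the controllers themselves, no choice of Lyapunov functions, multipliers or slack variables can remove it. Thirdly, we show that the same exponent occurs with four states, one input and two vertices (Theorem~\ref{thm:scalar}).

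Section~\ref{sec:prelim} fixes the setting. Sections~\ref{sec:stab} and~\ref{sec:gain} treat stabilization and disturbance attenuation. Section~\ref{sec:example} explains the gap on a sixth-order example, and Section~\ref{sec:concl} concludes. The proofs are collected in the Appendix.

{\bf Notation.} We write $\N=\{0,1,\dots\}$, and $\bm e_i$ is the $i$-th unit vector. The Euclidean, sum, maximum and Frobenius norms are $|\cdot|$, $|\cdot|_1$, $|\cdot|_\infty$ and $|\cdot|_F$. For a sequence, $\|w\|^2=\sum_{k\in\N}|w_k|^2$. The symbols $\succ$ and $\succcurlyeq$ refer to the semidefinite order, and $\E$ denotes expectation. We identify $\C$ with $\R^2$, so that all systems are real, and $\zeta^*$ is the conjugate of $\zeta\in\C$.

\section{Model class and preliminaries}\label{sec:prelim}
We study systems
\begin{equation}
x_{k+1}=A(p_k)x_k+Bu_k+w_k,\qquad z_k=(x_k,u_k),
\label{eq:sys}
\end{equation}
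with state $x_k\in\R^n$, input $u_k\in\R^{n_u}$, disturbance $w_k\in\R^n$ and performance output $z_k$. The parameter $p_k$ lies in the unit simplex $\mathbb P\subset\R^N$, and
\begin{equation*}
A(\pi)=\sum_{i\in\mathcal N}\pi_iA_i,\qquad\mathcal N=\{1,\dots,N\}.
\end{equation*}
In the terminology of~\cite{MDH23}, the system is strictly polytopic. Let $\mathcal P$ be the set of all sequences $\bm p$ in $\mathbb P$. For an integer $L\geqslant1$, let $\mathcal P_L$ consist of those with $|p_{k+1}-p_k|_\infty\leqslant1/L$ for all $k$. Thus, $\mathcal P_1=\mathcal P$.

\subsection{Linear and nonlinear controllers}
\begin{definition}
A controller with preview $h\in\N$ is a sequence of maps
\begin{equation*}
u_k=\psi_k(x_0,\dots,x_k,p_0,\dots,p_{k+h}).
\end{equation*}
It is causal if $h=0$. It is linear if every $\psi_k$ is linear in $(x_0,\dots,x_k)$ when the parameter values are fixed.
\end{definition}
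\noindent No regularity in $k$ or $\bm p$ is imposed. Linear controllers thus include dynamic state- and output-feedback LPV controllers of every order, started at zero.

\subsection{Decay rate and $\ell_2$-gain}
\begin{definition}
The optimal decay rate $\rho$ is the infimum of the $\lambda>0$ for which there are a causal controller and a constant $c$ such that, for $w=0$, we have $|x_k|\leqslant c\lambda^k|x_0|$ for all $k$, $x_0$ and $\bm p\in\mathcal P$. The system is stabilizable if $\rho<1$.
\end{definition}
\begin{definition}
A controller has gain at most $\gamma$ on $\mathcal P_L$ if, for $x_0=0$, we have $\|z\|\leqslant\gamma\|w\|$ for all $w\in\ell_2$ and $\bm p\in\mathcal P_L$. If no set is named, $\mathcal P$ is meant. The infimal gain of causal controllers is $\gn$, and that of causal linear controllers is $\gl$.
\end{definition}
\noindent A finite gain forces $u_0=0$ and hence $x_1=w_0$. Therefore, $1\leqslant\gn\leqslant\gl$. All results below, with $L=1$, also hold for switched systems, i.e., with $\mathbb P$ replaced by its vertices. The proofs are the same.

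\section{Controller design and stabilizability}\label{sec:stab}
We begin with the objective for which linearity is harmless. Fix a memory $q\in\N$. For a word $\sigma\in\mathcal N^q$ and $i\in\mathcal N$, let $[\sigma i]$ be the word formed by the last $q$ symbols of $\sigma i$. Consider the conditions
\begin{equation}
\bar S_\sigma\succ0,\qquad\lambda^2\bar S_{[\sigma i]}-A_i\bar S_\sigma A_i^\top+BB^\top\succ0,
\label{eq:lmi}
\end{equation}
for all $\sigma\in\mathcal N^q$ and $i\in\mathcal N$. Let $\lambda_q$ be the infimum of the $\lambda>0$ for which they are feasible.

\begin{theorem}\label{thm:rate}
For every system~\eqref{eq:sys} and every $q\in\N$,
\begin{equation}
\rho\leqslant\lambda_q\leqslant n^{1/(2q+2)}\rho.
\label{eq:rate}
\end{equation}
In particular, the system is stabilizable if and only if~\eqref{eq:lmi} with $\lambda=1$ is feasible for some $q$. Given a solution of~\eqref{eq:lmi}, put $p_j=\bm e_1$ for $j<0$ and
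\begin{equation*}
S_k=\sum_{\sigma\in\mathcal N^q}(p_{k-q})_{\sigma_1}\cdots(p_{k-1})_{\sigma_q}\bar S_\sigma .
\end{equation*}
Then decay rate $\lambda$ is achieved by the causal linear feedback
\begin{equation}
u_k=-B^\top(\lambda^2S_{k+1}+BB^\top)^{-1}A(p_k)x_k.
\label{eq:gain}
\end{equation}
\end{theorem}
\noindent For $N=1$ and $\lambda=1$, condition~\eqref{eq:lmi} is~\eqref{eq:lti}. The form of~\eqref{eq:gain} is that of~\cite{MDH23}, but here $S_{k+1}$ does not depend on $p_{k+1}$. The factor in~\eqref{eq:rate} is the one known for stability analysis, i.e., for $B=0$~\cite{BNT05,AJPR14}.

\begin{remark}
Conditions on sliding windows of modes, or De Bruijn graphs, appear in~\cite{Lee06,DAJJ24}. The necessity of those in~\cite{DAJJ24} is recorded as an unproven conjecture in~\cite{ADG25}, where a hierarchy on trees is shown to be exact instead. Theorem~\ref{thm:rate} confirms the conjecture for mode-dependent feedback. (For switched systems, the proof allows $B$ to be replaced by $B_i$.) We take from~\cite{ADG25} the idea of propagating finitely many states with a nonlinear controller, and we use a value-function norm as in~\cite{ADG26}. The additional steps are to choose these states by John's theorem and to sum over suffixes.
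\end{remark}

\section{Controller design and disturbance attenuation}\label{sec:gain}
In view of Theorem~\ref{thm:rate} and the LTI theory, one might expect $\gl=\gn$, or at least a ratio bounded in terms of $n$. Both expectations are false.

\subsection{What linear controllers can guarantee}
\begin{theorem}\label{thm:upper}
If a causal controller for~\eqref{eq:sys} has gain at most $\gamma$, then some linear feedback $u_k=K_k(p_0,\dots,p_k)x_k$ has gain at most $4\sqrt{n/3}\,\gamma^{3/2}$. Consequently,
\begin{equation*}
\gl^2\leqslant\tfrac{16}{3}\,n\,\gn^3 .
\end{equation*}
\end{theorem}
\noindent The bound does not depend on the number of vertices, the number of inputs or the size of the matrices. Informally, gain $\gamma$ guarantees a time constant of order $\gamma$. About $n\gamma$ impulse responses are then active at once, and superposing them costs a factor of order $\sqrt{n\gamma}$.

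\subsection{What linear controllers cannot achieve}
Our main result is that this whole factor can be lost. Below, $\kappa\geqslant1$ is the absolute constant of Lemma~\ref{lem:kashin}.

\begin{theorem}\label{thm:lower}
Let $h\geqslant0$ and $L,m\geqslant1$ be integers, let $\ell=h+2L-1$, and let $T\geqslant\max\{2m,2\ell+1\}$. There is a system~\eqref{eq:sys} of order $(6\ell+1)m+2$, quadratically stable in open loop, with the following properties.
\begin{enumerate}
\item[(i)] A static feedback $u_k=\psi(x_k)$ has gain at most $8\kappa\sqrt\ell\,T$ on $\mathcal P$.
\item[(ii)] Every linear controller with preview $h$ has gain at least $\frac16\sqrt m\,T^{3/2}$ on $\mathcal P_L$.
\end{enumerate}
For $m=1$, one can take order $3\ell+3$, two inputs and three vertices, with $\kappa$ replaced by $1$ and $\psi$ globally Lipschitz.
\end{theorem}
\noindent The comparison favors the linear controller. It knows the past, the present and $h$ future values of a slowly varying parameter. The nonlinear feedback knows nothing about a parameter that may jump at will.

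Let $\Lambda(n,\gamma)$ be the supremum of $\gl$ over all systems~\eqref{eq:sys} of order $n$, with any $N$ and $n_u$, that satisfy $\gn\leqslant\gamma$.
\begin{corollary}\label{cor:law}
There is an absolute constant $c>0$ such that, whenever $6\leqslant n\leqslant\gamma$,
\begin{equation*}
c\sqrt n\,\gamma^{3/2}\leqslant\Lambda(n,\gamma)\leqslant2.31\sqrt n\,\gamma^{3/2}.
\end{equation*}
\end{corollary}
\noindent An upper bound of this kind needs a normalization such as the one in~\eqref{eq:sys}. Indeed, dividing $z$ by $T$ in Theorem~\ref{thm:lower} gives sixth-order plants with nonlinear gain at most $8$ and arbitrarily large optimal linear gain.

\begin{remark}
Storage functions that are quadratic in $x$ cannot certify the nonlinear performance either. Let $V_k(x)=x^\top P_kx$ with $P_k\succcurlyeq0$, where $P_{k+1}$ depends on $p_0,\dots,p_{k+h}$. Poly-quadratic functions have $h=1$. Suppose that for all $k$, $\bm p$ and $x$ some $u$ satisfies
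\begin{equation*}
V_{k+1}(A(p_k)x+Bu+w)-\gamma^2|w|^2+|u|^2\leqslant V_k(x)-|x|^2
\end{equation*}
for all $w$. Then $P_{k+1}\preccurlyeq\gamma^2I$. After replacing $\gamma$ by any $\gamma'>\gamma$, the maximum of the left-hand side over $w$ is a quadratic form in $(x,u)$ that is strictly convex in $u$. Its minimizer is a linear controller with preview $h$ and gain at most $\gamma'$. Hence, $\gamma$ obeys the lower bound in Theorem~\ref{thm:lower}(ii).
\end{remark}

\subsection{One input and one scheduling parameter}
The gap also occurs for the simplest parameter set, a segment. For $T>1$ and $a=1-1/T$, consider $B=\bm e_3\in\R^4$ and
\begin{equation}
A_1=a\begin{bmatrix}\begin{smallmatrix}4&0&-3&0\\0&-2&3&0\\0&0&0&0\\0&0&0&0\end{smallmatrix}\end{bmatrix},\qquad
A_2=a\begin{bmatrix}\begin{smallmatrix}0&0&1&0\\0&0&1&\sqrt T\\0&0&0&0\\0&0&0&0\end{smallmatrix}\end{bmatrix}.
\label{eq:four}
\end{equation}
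\begin{theorem}\label{thm:scalar}
There are absolute constants $c,C>0$ such that, for all sufficiently large $T$, the system~\eqref{eq:sys} with~\eqref{eq:four} satisfies
\begin{equation*}
\gn\leqslant CT\qquad\text{and}\qquad\gl\geqslant cT^{3/2}/\sqrt{\log T}.
\end{equation*}
The first bound is achieved by a static feedback $u_k=\psi(x_k,p_k)$.
\end{theorem}

\section{Illustrative example}\label{sec:example}
For $h=0$ and $L=m=1$, the plant in Theorem~\ref{thm:lower} has states $v,f\in\R$ and $g,\zeta\in\C$, and input $u\in\C$. With $a=1-1/T$, it reads
\begin{equation*}
\begin{aligned}
v_{k+1}&=w^v_k,\\
f_{k+1}&=\sqrt T\,v_k+w^f_k,\\
g_{k+1}&=u_k+w^g_k,\\
\zeta_{k+1}&=a\zeta_k+\omega_kf_k+\omega_k^*g_k+w^\zeta_k.
\end{aligned}
\end{equation*}
The parameter $\omega_k$ ranges over the triangle spanned by the cube roots of unity. For $T\geqslant3$, every causal linear controller has gain at least $T^{3/2}/6$. The feedback
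\begin{equation}
u=-\frac{\sqrt T\,v\,\zeta^2}{|\zeta|^2+Tv^2},
\label{eq:explicit}
\end{equation}
extended by zero at $\zeta=v=0$, has gain at most $8T$. We have not optimized these constants.

The mechanism is as follows. The input must be chosen before the parameter that multiplies it is known, so it cannot cancel $\omega f$. It can, however, redirect this term. If $g=-f\zeta/\zeta^*$, which~\eqref{eq:explicit} approximates, then $\omega f+\omega^*g$ is orthogonal to $\zeta$ for \emph{every} $\omega$. Successive disturbances then add in energy and not in amplitude. Orthogonal moves of this kind are familiar from vector balancing games~\cite{Spe77}.

To see why linear controllers fail, draw the vertices independently at random. No controller can then affect the mean of $\zeta$, or prevent each impulse in $w^v$ from giving $\zeta$ a variance of at least $T$ that lasts for about $T$ steps. For a \emph{linear} closed loop with a two-dimensional output, a large white-noise variance implies a large energy-to-peak gain, as in the LTI case~\cite{Wil89}. Some disturbance of unit energy therefore drives $|\zeta|$ to order $T$, and $\zeta$ remains that large for about $T$ steps.

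\section{Conclusions}\label{sec:concl}
For discrete-time polytopic systems with measured state and parameter, linear gain scheduling loses nothing in decay rate, and a gain-free LMI hierarchy approximates the optimal rate with a known error. For the $\ell_2$-gain of~\eqref{eq:sys}, it loses a factor of order $\sqrt{n\gamma}$ in the worst case when $6\leqslant n\leqslant\gamma$. A synthesis method that comes within a constant factor of optimal performance on all such plants must therefore produce nonlinear controllers. We have not determined the worst-case loss for $n\leqslant3$ or for $\gamma<n$, nor whether the logarithm can be avoided in orders four and five.

\section*{Appendix}
\subsection{Existing results}
\begin{lemma}[Finsler, see~\cite{BEFB94}]\label{lem:finsler}
If $\Psi=\Psi^\top$ is positive definite on $\ker B^\top$, then $\Psi+\beta BB^\top\succ0$ for all sufficiently large $\beta$.
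\end{lemma}

\begin{lemma}[John~\cite{Joh48}]\label{lem:john}
For every norm $\nu$ on $\R^n$, there are finitely many vectors $y_l$ with $\sum_l\nu(y_l)^2=n$ such that $Q=\sum_ly_ly_l^\top$ is positive definite and $xx^\top\preccurlyeq\nu(x)^2Q$ for all $x\in\R^n$.
\end{lemma}
\noindent Here, $\{x\mid x^\top Q^{-1}x\leqslant1\}$ is the ellipsoid of least volume containing the unit ball, and the $y_l$ are the weighted contact points.

\begin{lemma}[Kashin~\cite{Kas77}]\label{lem:kashin}
There is an absolute constant $\kappa\geqslant1$ such that, for every $m\geqslant1$ and $M=2m$, some $W\in\R^{M\times m}$ satisfies $W^\top W=I$ and $\kappa|Wy|_1\geqslant\sqrt M|y|$ for all $y\in\R^m$.
\end{lemma}
\noindent By linear programming duality, it follows that, for all $d\in\R^m$,
\begin{equation}
\min_{W^\top f=d}|f|_\infty=\max_{y\neq0}\frac{d^\top y}{|Wy|_1}\leqslant\frac{\kappa|d|}{\sqrt M}.
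\label{eq:kashin}
\end{equation}
This also holds for $M=m=1$, with $W=1$ and $\kappa=1$.

\subsection{Proofs}
\begin{proof}[Proof of Theorem~\ref{thm:rate}]
{\bf Sufficiency:} Multiply the second inequality in~\eqref{eq:lmi} by $(p_{k-q})_{\sigma_1}\cdots(p_{k-1})_{\sigma_q}(p_k)_i$ and sum over $\sigma$ and $i$. Write $A=A(p_k)$. Since $X\mapsto XS_kX^\top$ is convex in the semidefinite order,
\begin{equation*}
R:=\lambda^2S_{k+1}+BB^\top\succ\sum_i(p_k)_iA_iS_kA_i^\top\succcurlyeq AS_kA^\top .
\end{equation*}
By Schur complements, $A^\top R^{-1}A\prec S_k^{-1}$. The closed-loop matrix for~\eqref{eq:gain} is $G=\lambda^2S_{k+1}R^{-1}A$. Using $\lambda^2S_{k+1}\preccurlyeq R$, we get
\begin{equation*}
G^\top S_{k+1}^{-1}G\preccurlyeq\lambda^2A^\top R^{-1}A\prec\lambda^2S_k^{-1}.
\end{equation*}
The $S_k$ are convex combinations of finitely many positive definite matrices. Hence, rate $\lambda$ is achieved, and $\rho\leqslant\lambda_q$.

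{\bf Necessity:} Let $\lambda>\rho$. A strategy assigns an input $u_k$ to every vertex word $i_0\cdots i_k$, $k\in\N$. Let $\nu(x)$ be the infimum, over strategies, of the supremum of $\lambda^{-k}|x_k|$ over $k$ and vertex sequences, where $x_0=x$ and $w=0$. Then $|x|\leqslant\nu(x)<\infty$. Strategies can be added and scaled, so $\nu$ is a norm. Passing to the tail of a strategy shows that
\begin{equation}
\min_u\nu(A_ix+Bu)\leqslant\lambda\nu(x)\quad\text{for all }x\text{ and }i.
\label{eq:dp}
\end{equation}

Take $y_l$ and $Q$ from Lemma~\ref{lem:john}. Starting with $y_l^\emptyset=y_l$, use~\eqref{eq:dp} to choose $y_l^{\tau i}\in A_iy_l^\tau+\operatorname{im}B$ such that $\nu(y_l^\tau)\leqslant\lambda^{|\tau|}\nu(y_l)$ for every word $\tau$, where $|\tau|$ is its length. Put
\begin{equation*}
\theta=n^{1/(2q+2)}\lambda,\qquad Q_\tau=\theta^{-2|\tau|}\sum_ly_l^\tau(y_l^\tau)^\top .
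\end{equation*}
Then $Q_\emptyset=Q$, and Lemma~\ref{lem:john} gives $Q_\tau\preccurlyeq Q$ for $|\tau|=q+1$. For $v\in\ker B^\top$, we have $v^\top A_iQ_\tau A_i^\top v=\theta^2v^\top Q_{\tau i}v$.

For $\sigma\in\mathcal N^q$, let $\bar S_\sigma$ be the sum of $Q_\tau$ over the $q+1$ suffixes $\tau$ of $\sigma$, including the empty one. Then $\bar S_\sigma\succcurlyeq Q\succ0$ and, for $v\in\ker B^\top$,
\begin{align*}
v^\top A_i\bar S_\sigma A_i^\top v&=\theta^2v^\top(\bar S_{[\sigma i]}-Q+Q_{\sigma i})v\\
&\leqslant\theta^2v^\top\bar S_{[\sigma i]}v .
\end{align*}
Lemma~\ref{lem:finsler} and a common rescaling of the $\bar S_\sigma$ give~\eqref{eq:lmi} for every rate larger than $\theta$. Letting $\lambda\downarrow\rho$ proves~\eqref{eq:rate}. The stabilizability test follows because the feasible rates form the open interval $(\lambda_q,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
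Put $\mu=1-1/(2\gamma)\in[1/2,1)$.

{\bf Decaying responses:} Run the given controller from $x_0=0$ with $p_0=\bm e_1$, $w_0=\bm e_l$ and
\begin{equation*}
w_k=(\mu^{-1}-1)(A(p_k)x_k+Bu_k),\qquad k\geqslant1.
\end{equation*}
Then $x_1=\bm e_l$ and $w_k=(1-\mu)x_{k+1}$ for $k\geqslant1$. Truncating $w$ after time $H-1$ does not change $z_1,\dots,z_H$, so
\begin{equation*}
\sum_{k=1}^H|z_k|^2\leqslant\gamma^2+\frac14\sum_{k=2}^H|x_k|^2 .
\end{equation*}
Thus, $\|z\|^2\leqslant\frac43\gamma^2$. The sequence $(\mu^{i}z_{i+1})_{i\in\N}$ is a state-input trajectory of the \emph{undisturbed} system that starts at $\bm e_l$ and depends causally on the parameters.

Now fix $\bm p$. For each $j\in\N$, apply this construction to the parameter sequence $(\bm e_1,p_j,p_{j+1},\dots)$, and collect the results for $l=1,\dots,n$ as columns. We obtain matrices $Z_{k,j}=[X_{k,j}^\top\ U_{k,j}^\top]^\top$, $k\geqslant j$, that depend only on $p_j,\dots,p_k$ and satisfy $X_{j,j}=I$, $X_{k+1,j}=[A(p_k)\ B]Z_{k,j}$ and
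\begin{equation}
\sum_{k\geqslant j}\mu^{-2(k-j)}|Z_{k,j}|_F^2\leqslant\tfrac43n\gamma^2 .
\label{eq:resp}
\end{equation}

{\bf The linear feedback:} Define
\begin{equation*}
\Sigma_k=\sum_{j=0}^k\mu^{j-k}Z_{k,j}Z_{k,j}^\top=\begin{bmatrix}S_k&Y_k^\top\\Y_k&R_k\end{bmatrix}.
\end{equation*}
Then $S_k\succcurlyeq I$, and $K_k=Y_kS_k^{-1}$ depends only on $p_0,\dots,p_k$. A Schur complement gives
\begin{equation}
\Sigma_k\succcurlyeq\begin{bmatrix}I\\K_k\end{bmatrix}S_k\begin{bmatrix}I\\K_k\end{bmatrix}^\top .
\label{eq:schur}
\end{equation}
With $G_k=A(p_k)+BK_k$, it follows that
\begin{align*}
S_{k+1}&=I+\mu^{-1}[A(p_k)\ B]\Sigma_k[A(p_k)\ B]^\top\\
&\succcurlyeq J_kJ_k^\top,\qquad J_k:=[\mu^{-1/2}G_kS_k^{1/2}\ \ I].
\end{align*}
Hence, $J_k^\top S_{k+1}^{-1}J_k\preccurlyeq I$.

{\bf Its gain:} Let $u_k=K_kx_k$, $x_0=0$ and $V_k=x_k^\top S_k^{-1}x_k$. Since $x_{k+1}$ is the image of $(\mu^{1/2}S_k^{-1/2}x_k,w_k)$ under $J_k$, we have $V_{k+1}\leqslant\mu V_k+|w_k|^2$. By~\eqref{eq:schur}, $|z_k|^2\leqslant V_k\operatorname{tr}\Sigma_k$. Therefore,
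\begin{equation*}
\|z\|^2\leqslant\sum_{i\geqslant1}|w_{i-1}|^2\sum_{k\geqslant i}\mu^{k-i}\operatorname{tr}\Sigma_k .
\end{equation*}
For $k\geqslant\max\{i,j\}$, we have $\mu^{k-i}\mu^{j-k}\leqslant\mu^{|i-j|}\mu^{-2(k-j)}$. By~\eqref{eq:resp}, the inner sum is at most
\begin{equation*}
\frac43n\gamma^2\sum_{j\in\N}\mu^{|i-j|}\leqslant\frac43n\gamma^2\cdot\frac2{1-\mu}=\frac{16}3n\gamma^3.\qedhere
\end{equation*}
\end{proof}

The next lemma is the only place where the two lower bounds use linearity of the controller.

\begin{lemma}\label{lem:avg}
Let a linear controller have gain at most $\gamma$ on $\mathcal P_L$, let $\bm p$ be a random element of $\mathcal P_L$, and let $\mathcal F$ be a finite $\sigma$-algebra. Let $\zeta$ consist of $d$ state coordinates, let $\mathcal W$ be a finite orthonormal set of deterministic disturbances, and let $x_0=0$. Suppose that, for some $a\in(0,1)$ and $H\in\N$,
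\begin{equation}
\E[\zeta_k\mid\mathcal F]=a^{k-H}\Phi w,\qquad\Phi w:=\E[\zeta_H\mid\mathcal F],
\label{eq:mean}
\end{equation}
for all $k\geqslant H$ and $w\in\operatorname{span}\mathcal W$. Then
\begin{equation*}
\sum_{w\in\mathcal W}\E|\Phi w|^2\leqslant d(1-a^2)\gamma^2 .
\end{equation*}
\end{lemma}
\begin{proof}
On each atom of $\mathcal F$ of positive probability, $\Phi$ is a linear map into $\R^d$. By Jensen's inequality,
\begin{equation*}
\gamma^2\|w\|^2\geqslant\E[\|\zeta\|^2\mid\mathcal F]\geqslant|\Phi w|^2/(1-a^2).
\end{equation*}
So $\Phi$ has rank at most $d$ and squared operator norm at most $(1-a^2)\gamma^2$. This bounds its squared Frobenius norm $\sum_{w\in\mathcal W}|\Phi w|^2$ on each atom. Taking expectations completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
{\bf The plant:} Take $M=2m$ and $W$ from Lemma~\ref{lem:kashin}. For the last claim, take $M=m=W=\kappa=1$ instead. Let the columns of $W_0$ be an orthonormal basis of $\ker W^\top$, and put $a=1-1/T$. The states are $v\in\R^m$, $\zeta\in\C$ and $s^i=(f^i,g^i)\in\R^M\times\C^M$, $1\leqslant i\leqslant\ell$. The input is $u=(u^f,u^g)\in\R^{M-m}\times\C^M$.

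The $3M$ vertices are the pairs $\sigma=(j,\omega)$ with $1\leqslant j\leqslant M$ and $\omega^3=1$. Define the real-linear maps
\begin{equation*}
F_\sigma(f,g)=\omega f_j+\omega^*g_j,\qquad F(\pi)=\sum_\sigma\pi_\sigma F_\sigma,
\end{equation*}
so that $|F(\pi)s|\leqslant\sqrt2|s|$. The dynamics are
\begin{equation*}
\begin{aligned}
v_{k+1}&=w_k^v,\\
s^1_{k+1}&=(\sqrt{MT}\,Wv_k+W_0u_k^f,\ u_k^g)+w_k^1,\\
s^i_{k+1}&=s_k^{i-1}+w_k^i,\qquad2\leqslant i\leqslant\ell,\\
\zeta_{k+1}&=a\zeta_k+F(p_k)s_k^\ell+w_k^\zeta .
\end{aligned}
\end{equation*}
This is a system~\eqref{eq:sys} of order $3M\ell+m+2$. Its vertex matrices are block triangular with diagonal blocks $0,\dots,0,aI$. A common diagonal scaling makes them all strict contractions, which gives quadratic stability.

{\bf Proof of (i):} By~\eqref{eq:kashin}, choose $\hat f=\hat f(v)$ with
\begin{equation*}
W^\top\hat f=\sqrt{MT}\,v,\qquad\phi:=|\hat f|_\infty\leqslant\kappa\sqrt T|v|.
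\end{equation*}
Apply the static feedback
\begin{equation*}
u^f=W_0^\top\hat f,\qquad u^g_j=-\frac{\hat f_j\zeta^2}{|\zeta|^2+\hat f_j^2},
\end{equation*}
where $0/0$ is read as $0$. For $M=1$, this is~\eqref{eq:explicit}. That map is homogeneous of degree one in $(\zeta,v)$ and smooth away from the origin, so it is globally Lipschitz.

With $\hat s=(\hat f,u^g)$, we have $s^1_{k+1}=\hat s_k+w^1_k$ and $|u|\leqslant|\hat s|\leqslant\sqrt{2M}\phi$. At the vertex $\sigma=(j,\omega)$,
\begin{equation*}
\re(\zeta^*F_\sigma\hat s)=\re(\omega\zeta^*)\frac{\hat f_j^3}{|\zeta|^2+\hat f_j^2}.
\end{equation*}
Using $2|\zeta||\hat f_j|\leqslant|\zeta|^2+\hat f_j^2$ and convexity, we obtain, for all $\pi\in\mathbb P$,
\begin{equation}
2|\re(\zeta^*F(\pi)\hat s)|\leqslant\phi^2,\qquad|F(\pi)\hat s|\leqslant2\phi .
\label{eq:tang}
\end{equation}

Let $\|w\|=1$, and set all signals to zero at negative times. Then $\|\phi\|\leqslant\kappa\sqrt T$. Since $M\leqslant T$, we also have $\|u\|\leqslant\|\hat s\|\leqslant\sqrt2\kappa T$. The difference $s_k^i-\hat s_{k-i}$ is a sum of delayed copies of $w^1,\dots,w^i$. Hence,
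\begin{equation*}
\|s^i\|\leqslant\sqrt2\kappa T+\sqrt\ell\leqslant2\kappa T .
\end{equation*}
Write $\zeta_{k+1}=a\zeta_k+d_k$, where $d_k=t_k+r_k$ and $t_k=F(p_k)\hat s_{k-\ell}$. Then $\|t\|\leqslant2\kappa\sqrt T$ and
\begin{equation*}
\|r\|\leqslant\|w^\zeta\|+\sqrt2\sum_{i=1}^\ell\|w^i\|\leqslant\sqrt{2\ell+1}.
\end{equation*}
As $T\geqslant2\ell+1$, this gives $\|d\|\leqslant3\kappa\sqrt T$. In particular, $\|\zeta\|<\infty$.

We have $\zeta_k=a^\ell\zeta_{k-\ell}+\sum_{i=1}^\ell a^{i-1}d_{k-i}$. Together with~\eqref{eq:tang} and the Cauchy--Schwarz inequality, this yields
\begin{equation*}
2\sum_k|\re(\zeta_k^*t_k)|\leqslant\|\phi\|^2+2\ell\|d\|\|t\| .
\end{equation*}
Summing $|\zeta_{k+1}|^2=a^2|\zeta_k|^2+2a\re(\zeta_k^*d_k)+|d_k|^2$ over $k$, we find
\begin{align*}
(1-a^2)\|\zeta\|^2&\leqslant\|\phi\|^2+2\ell\|d\|\|t\|+\|d\|^2+2\|r\|\|\zeta\|\\
&\leqslant22\ell\kappa^2T+2\sqrt{3\ell}\,\|\zeta\| .
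\end{align*}
Since $1-a^2\geqslant1/T$, the number $y=\|\zeta\|/(\kappa\sqrt\ell\,T)$ satisfies $y^2\leqslant22+2\sqrt3y$. Thus, $y\leqslant5+\sqrt3<7$. Adding the contributions of $\zeta$, $v$, the $s^i$ and $u$ gives
\begin{equation*}
\|z\|^2\leqslant(49+1+4+2)\ell\kappa^2T^2<64\ell\kappa^2T^2 .
\end{equation*}

{\bf Proof of (ii):} Consider a linear controller with preview $h$ and gain at most $\gamma$ on $\mathcal P_L$. Let $\sigma_0,\sigma_1,\dots$ be independent, uniformly distributed vertices. Both $\omega$ and $\omega^2$ average to zero over the cube roots of unity. For every fixed $s$, it follows that
\begin{equation}
\E F_{\sigma_i}s=0,\qquad\E|F_{\sigma_i}s|^2=|s|^2/M .
\label{eq:moments}
\end{equation}
Interpolate linearly between these vertices:
\begin{equation*}
p_k=\sum_{i\in\N}\theta_i(k)\bm e_{\sigma_i},\qquad\theta_i(k)=\max\{0,1-|k/L-i|\}.
\end{equation*}
Then $\bm p\in\mathcal P_L$.

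Let $w$ be deterministic and act only on $v$. The state $s_j^\ell$ vanishes for $j<\ell$, and otherwise it is determined by $w$ and $u_{j-\ell}$. It therefore depends only on the parameters up to time $j-\ell+h=j-2L+1$. If $\theta_i(j)>0$, this time is at most $(i-1)L$, and so $s_j^\ell$ depends only on $\sigma_0,\dots,\sigma_{i-1}$. Consequently, the terms indexed by $i$ in
\begin{equation*}
\zeta_k=\sum_{i\in\N}F_{\sigma_i}\Big(\sum_{j<k}\theta_i(j)a^{k-1-j}s_j^\ell\Big)
\end{equation*}
are martingale differences.

Fix a large integer $J$. Let $H=(J+1)L$, and let $\mathcal F$ be generated by $\sigma_0,\dots,\sigma_J$. Then~\eqref{eq:mean} holds with
\begin{equation*}
\Phi w=\sum_{i=0}^JF_{\sigma_i}b_i,\qquad b_i=\sum_{j<H}\theta_i(j)a^{H-1-j}s_j^\ell .
\end{equation*}
By~\eqref{eq:moments} and orthogonality, $\E|\Phi w|^2=M^{-1}\sum_{i=0}^J\E|b_i|^2$.

Let $\mathcal W$ consist of the unit impulses $w^v_{j-\ell-1}=\bm e_l$, where $\ell+1\leqslant j\leqslant JL$ and $1\leqslant l\leqslant m$. For such an impulse, whatever the input, $W^\top f_k^\ell$ equals $\sqrt{MT}\bm e_l$ at $k=j$ and vanishes at all other times. Thus, $|b_i|\geqslant\theta_i(j)a^{H-1-j}\sqrt{MT}$. Since $\sum_{i=0}^J\theta_i(j)^2\geqslant1/2$, we get
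\begin{equation*}
\E|\Phi w|^2\geqslant\tfrac12Ta^{2(H-1-j)} .
\end{equation*}
Apply Lemma~\ref{lem:avg} with $d=2$ and let $J\to\infty$. This gives
\begin{equation*}
\frac{mT}2\cdot\frac{a^{2L-2}}{1-a^2}\leqslant2(1-a^2)\gamma^2 .
\end{equation*}
Here, $1-a^2\leqslant2/T$. Moreover, $a^{2L-2}\geqslant1-(2L-2)/T\geqslant1/2$, because $T\geqslant4L-1$. Hence, $\gamma^2\geqslant mT^3/32$, which implies (ii).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:law}]
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, put $T=\gamma/(8\kappa)$. If $T<3$, then $n\leqslant\gamma<24\kappa$. It then suffices that $\Lambda(n,\gamma)\geqslant1$, as the system with $A=0$ and $B=0$ shows.

If $T\geqslant3$, apply Theorem~\ref{thm:lower} with $h=0$ and $L=1$. For $n\leqslant8$, use the sixth-order plant with $m=1$. For $n\geqslant9$, use $m=\min\{\lfloor(n-2)/7\rfloor,\lfloor T/2\rfloor\}$. In both cases, $m\geqslant n/(32\kappa)$, the order is at most $n$, and $\gn\leqslant\gamma$.

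Raise the order to $n$ by appending decoupled states $x'_{k+1}=w'_k$. This preserves $\gn\leqslant\gamma$. It cannot decrease $\gl$, as is seen by taking $w'=0$. Hence, $\Lambda(n,\gamma)\geqslant\sqrt m\,T^{3/2}/6\geqslant c\sqrt n\,\gamma^{3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
{\bf A planar norm:} For $y\in\R^2$, let $\nu(y)$ be the minimum of $\sup_i|\xi_i|$ over the bounded real sequences $\xi$ with
\begin{equation*}
y=\sum_{i\in\N}\big(\tfrac34\,4^{-i},\ \tfrac32(-2)^{-i}\big)\xi_i .
\end{equation*}
The sequences $(1,1,\dots)$ and $(\frac29,-\frac89,0,\dots)$ show that $\nu(1,1)\leqslant1$ and $\nu(0,1)\leqslant1$. So $\nu$ is a quotient norm on $\R^2$, and the minimum is attained by compactness. Let $\chi(y)$ be the entry $\xi_0$ of a minimizing sequence. Shifting that sequence gives, for $u=\chi(y)$,
\begin{equation}
|u|\leqslant\nu(y),\qquad\nu(4y_1-3u,-2y_2+3u)\leqslant\nu(y).
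\label{eq:shift}
\end{equation}

We claim that
\begin{equation}
\nu(u,u+d)^2\leqslant u^2+12d^2\quad\text{for all }u,d\in\R .
\label{eq:parab}
\end{equation}
By homogeneity and continuity, we may take $u=1$ and $d\neq0$. If $|d|\geqslant1/2$, the left-hand side is at most $(1+|d|)^2\leqslant1+5d^2$. If $|d|<1/2$, choose $i\in\N$ such that $\eta=(-2)^{-i}$ satisfies $\eta d<0$ and $|d|\leqslant|\eta|\leqslant4|d|$. Put
\begin{equation*}
\delta=\frac{-4d}{3\eta(2-\eta)}\in(0,\tfrac43],\qquad\alpha=1+\tfrac34\delta\eta^2\leqslant1+4d^2 .
\end{equation*}
The sequence with $\xi_i=\alpha-\delta$ and all other entries equal to $\alpha$ represents $(1,1+d)$. Its supremum norm is $\alpha$, and $\alpha^2\leqslant1+12d^2$. This proves~\eqref{eq:parab}.

{\bf The nonlinear feedback:} Let $y_k$ consist of the first two entries of $A(p_k)x_k$, and apply $u_k=\chi(y_k)$. Then $x_{k+1}=(y_k,u_k,0)+w_k$. Use~\eqref{eq:shift} at the first vertex and~\eqref{eq:parab}, with $d=\sqrt T(w_k)_4$, at the second. By convexity,
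\begin{equation*}
\nu(y_{k+1})\leqslant a\sqrt{\nu(y_k)^2+12T|w_k|^2}+c_0|w_k|,
\end{equation*}
where the absolute constant $c_0$ accounts for the first three entries of $w_k$. Since $(a\alpha+\beta)^2\leqslant a\alpha^2+T\beta^2$ for all real $\alpha$ and $\beta$,
\begin{equation*}
\nu(y_{k+1})^2\leqslant a\nu(y_k)^2+(12+c_0^2)T|w_k|^2 .
\end{equation*}
Hence, $\sum_k\nu(y_k)^2\leqslant(12+c_0^2)T^2\|w\|^2$. With $|u_k|\leqslant\nu(y_k)$ and equivalence of norms, this gives $\gn\leqslant CT$.

{\bf Linear controllers:} Consider a causal linear controller with gain at most $\gamma$. We may assume that $\gamma\leqslant T^{3/2}$. Let $r=\lceil2\log_2T\rceil$, and take $T$ so large that $T\geqslant12$ and $a^{2r}\geqslant1/2$.

Draw the $p_k$ independently, equal to $\bm e_1$ with probability $1/4$ and to $\bm e_2$ otherwise. Let $w$ act only on the fourth state. Write $\zeta=(x)_1$, $t=(x)_1-(x)_3$ and $e=(x)_2-(x)_1$. The next value of $(\zeta,e)$ is
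\begin{equation*}
\begin{aligned}
&a\big(\zeta+3t,\ -2(e+3t)\big)&&\text{at }\bm e_1,\\
&a\big(\zeta-t,\ \sqrt T(x)_4\big)&&\text{at }\bm e_2 .
\end{aligned}
\end{equation*}
The state $x_k$ depends only on $p_0,\dots,p_{k-1}$. Given these values, $\zeta_{k+1}$ has mean $a\zeta_k$ and variance $3a^2t_k^2$. Therefore,~\eqref{eq:mean} holds with $\mathcal F$ generated by $p_0,\dots,p_{H-1}$ and $\Phi w=\zeta_H$. Moreover,
\begin{equation}
\E\zeta_H^2=3\sum_{k<H}a^{2(H-k)}\E t_k^2 .
\label{eq:var}
\end{equation}

Let $\mathcal W$ consist of the impulses $w_j=\bm e_4$, $0\leqslant j\leqslant H-r-2$. Fix one of them, and condition on $p_0,\dots,p_j$. The event that $p_{j+1}=\bm e_2$ and that the next $i$ parameters equal $\bm e_1$ has probability $\frac34\,4^{-i}$. Let $e^{(i)}$ and $t^{(i)}$ be the values of $e$ and $t$ at time $j+2+i$ on this event. Then $e^{(0)}=a\sqrt T$ and $e^{(i+1)}=-2a(e^{(i)}+3t^{(i)})$, so
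\begin{equation*}
(-2a)^{-r}e^{(r)}=a\sqrt T+3\sum_{i<r}(-2a)^{-i}t^{(i)} .
\end{equation*}
The gain bound implies $|e^{(r)}|\leqslant\sqrt2\gamma$, and $(2a)^r\geqslant T^2/2$. The left-hand side thus has modulus at most $2\sqrt2\,T^{-1/2}\leqslant\sqrt T/4$. As $a\geqslant3/4$, the sum has modulus at least $\sqrt T/6$. By the Cauchy--Schwarz inequality,
\begin{equation*}
\sum_{i<r}4^{-i}a^{-2i}(t^{(i)})^2\geqslant\frac T{36r}.
\end{equation*}
Substitution in~\eqref{eq:var} gives $\E\zeta_H^2\geqslant a^{2(H-j-2)}T/(16r)$. Applying Lemma~\ref{lem:avg} with $d=1$ and letting $H\to\infty$, we conclude that
\begin{equation*}
\gamma^2\geqslant\frac{Ta^{2r}}{16r(1-a^2)^2}\geqslant\frac{T^3}{128r}.\qedhere
\end{equation*}
\end{proof}

\end{document}
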